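\documentclass[onecolumn,11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathcal{D}_{KL}}

\title{A Short Proof of the Lower Bound for Bandits with\\
Composite Anonymous Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$-armed bandits in which each loss is spread over $d$ consecutive rounds and the learner sees only the total arriving in each round. Wan, Sun and Zhang proved that non-oblivious delays force $\tilde{\Omega}(K^{1/3}T^{2/3})$ regret even when the losses are fixed in advance. Their proof combines a truncated multi-scale Gaussian random walk with a two-state delay adversary. We give a short proof that uses one independent uniform sample per block of rounds and one explicit formula for the delay. It relies only on the chain rule for KL divergence and Pinsker's inequality. It also removes the logarithmic factor, giving regret at least $K^{1/3}T^{2/3}/96$ for all $T\ge K\ge2$ and $d\ge2$. The same construction shows that the minimax regret is $\Theta((dK)^{1/3}T^{2/3})$ when $T\ge dK$.
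\end{abstract}

\section{Introduction}
In the adversarial multi-armed bandit problem, a learner picks an arm $a_t\in[K]$ in each of $T$ rounds and pays a loss $l_t(a_t)\in[0,1]$ set by an adversary. Its performance is measured against the best single arm by the \emph{regret}
\[
R_T=\sum_{t=1}^T l_t(a_t)-\min_{y\in[K]}\sum_{t=1}^T l_t(y).
\]
The classical model reveals $l_t(a_t)$ at once. In applications such as advertising, the effect of an action arrives gradually and is mixed with the effects of other actions.

Pike-Burke et al.~\cite{PBASG18} studied such aggregated feedback for stochastic bandits. Cesa-Bianchi, Gentile and Mansour~\cite{CBGM18} introduced the adversarial version, where each loss is cut into $d$ pieces that arrive in consecutive rounds. If both the losses and the pieces are fixed in advance, the optimal regret is $\tilde\Theta(\sqrt{dKT})$. Wang, Wang and Huang~\cite{WWH21} let the pieces depend on the learner's past actions and obtained regret $\mathcal{O}((d+\sqrt{K\log K})T^{2/3})$. Wan, Sun and Zhang~\cite[Theorem~3]{WSZ22} showed that the exponent $2/3$ is necessary, with a lower bound of order $K^{1/3}T^{2/3}/\log T$.

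Theirs is the only earlier proof of this lower bound that we know. It builds the losses from the multi-scale random walk of Dekel, Ding, Koren and Peres~\cite{DDKP14}, and so needs bounds on the width and the drift of that walk. The delay adversary moves between two states, and the number of moves must be counted. Finally, the Gaussian losses must be truncated, which affects both the information bound and the regret.

\paragraph{Contribution.}
Our main result (Theorem~\ref{thm:lower}) is a proof of the lower bound that needs none of these steps and loses no logarithm. Two ideas replace them. First, the delay adversary conceals the advantage of the best arm for a whole block of rounds, and releases it evenly during the next block, where fresh noise covers it. Independent noise is then enough. Second, the advantage in each block is a function of the \emph{next} block's noise, chosen so that the release preserves the support of the observation. Bounded noise is then enough.

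We also give a short proof of the mini-batch upper bound \cite[Theorem~2]{WSZ22}, and we extend the lower bound to general $d$ (Theorem~\ref{thm:general}). For oblivious losses the two bounds agree up to an absolute constant.

\paragraph{More Related Work.}
Several ingredients are borrowed. From \cite{WSZ22} we take the idea of keeping a delayed amount in $[0,1/4]$ and using it to make the current observation the same for every arm. Noise shared by all arms, with one hidden arm slightly better, appears in the lower bounds for switching costs \cite{CBDS13,DDKP14}. Repeating one sample throughout a block is a standard device in learning with delays; see \cite{WO02}. The comparison with an instance in which all arms are equal is due to Auer et al.~\cite{ACBFS02}. Mini-batching against adversaries with bounded memory is due to Arora, Dekel and Tewari~\cite{ADT12}.

For bandits with unit switching costs, Gan~\cite{Gan26} recently showed that the minimax regret is $\Theta(K^{1/3}T^{2/3}/\log^{2/3}(2+T/K))$ when $T\ge K$. By Theorem~\ref{thm:lower}, a non-oblivious delay of one round therefore causes asymptotically more regret than a switching cost.

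\section{Model Setting}
We use the model of \cite{WSZ22}. The action set is $\mathcal{A}$, with $\mathcal{A}=[K]=\{1,\dots,K\}$ for the $K$-armed bandit. We write $A_t=(a_1,\dots,a_t)$ for the first $t$ actions of the learner, who may randomize.

\paragraph{Adversary setting.}
Before play begins, the adversary fixes functions $l_t:\mathcal{A}^t\to[0,1]$. They have \emph{$m$-bounded memory} if $l_t(A_t)$ depends only on the last $m+1$ actions. When $m=0$ the loss sequence is \emph{oblivious}, and we write $l_t(a_t)$.

\paragraph{Delay setting.}
The adversary also fixes nonnegative functions $l_t^{(0)},\dots,l_t^{(d-1)}$ on $\mathcal{A}^t$ whose sum is $l_t$. They may depend on all of $A_t$, so the delay is \emph{non-oblivious}. After round $t$ the learner is told only the number
\[
l_t^o=\sum_{s=0}^{d-1}l_{t-s}^{(s)}(A_{t-s}),
\]
where terms with $t-s\le0$ are zero.

\paragraph{Policy regret.}
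For losses with memory we use the \emph{policy regret} of \cite{ADT12},
\[
R_T^{policy}=\sum_{t=1}^T l_t(A_t)-\min_{y\in\mathcal{A}}\sum_{t=1}^T l_t(y,\dots,y).
\]
It equals $R_T$ when the losses are oblivious.

\section{Upper Bound}
This section shows that our lower bounds are tight. It is not used in their proofs.

The mini-batch wrapper of \cite{WSZ22} runs a bandit algorithm $\mathcal{B}$ on $J=\lfloor T/\tau\rfloor$ batches of $\tau$ rounds. Throughout batch $j$ it plays the action $z_j$ proposed by $\mathcal{B}$. It then returns to $\mathcal{B}$ the average observation in the batch, capped at $1$. We denote this value by $\hat l_j(Z_j)$, where $Z_j=(z_1,\dots,z_j)$. Leftover rounds are played arbitrarily. As in \cite{WWH21}, the point is that the true and observed losses of a batch differ only through its two ends.

\begin{theorem}\label{thm:upper}
Suppose that, without delay, $\mathcal{B}$ guarantees
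\[
\E\sum_{j=1}^J\bigl(f_j(Z_j)-f_j(Z_{j-1},y)\bigr)\le R(J)
\]
for all loss functions $f_j:\mathcal{A}^j\to[0,1]$ and all $y\in\mathcal{A}$. For losses with $m$-bounded memory and non-oblivious delays, the wrapper satisfies
\[
\E[R_T^{policy}]\le\tau R(\lfloor T/\tau\rfloor)+(2d-2+m)\,T/\tau+\tau .
\]
\end{theorem}

\begin{proof}
Let $C_j(Z_j)\in[0,\tau]$ be the true loss of batch $j$. After any round, the loss incurred but not yet observed lies in $[0,d-1]$, since it comes from the last $d-1$ rounds. The true and observed losses of a batch differ by the change in this amount over the batch. Capping the observed loss at $\tau$ cannot increase its distance from $C_j$. Hence $|\tau\hat l_j-C_j|\le d-1$ for every sequence of batch actions. Bounded memory gives $C_j(Z_{j-1},y)\le C_j(y,\dots,y)+m$, because only the first $m$ rounds of the batch can differ. Therefore
\[
C_j(Z_j)-C_j(y,\dots,y)\le\tau\bigl(\hat l_j(Z_j)-\hat l_j(Z_{j-1},y)\bigr)+2(d-1)+m .
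\]
Let $y$ be the best constant action, which is not random. Sum over $j$, take expectations, and apply the guarantee with $f_j=\hat l_j$. The leftover rounds add at most $\tau$.
\end{proof}

As in \cite{WSZ22}, the guarantee is needed only for the functions $\hat l_j$. These need not be convex when the true losses are, and we do not treat bandit convex optimization here.

For $K$ arms, Tsallis-INF with importance-weighted estimators satisfies the hypothesis with $R(J)=\mathcal{O}(\sqrt{KJ})$ \cite[Theorem~1]{ZS21}. For $\tau\le T$ the bound becomes $\mathcal{O}(\sqrt{\tau KT}+(d+m)T/\tau)$, which gives the following.

\begin{corollary}\label{cor:upper}
If $T\ge(d+m)K$, the wrapper around Tsallis-INF with $\tau=\lceil(d+m)^{2/3}(T/K)^{1/3}\rceil$ has $\E[R_T^{policy}]=\mathcal{O}\bigl((d+m)^{1/3}K^{1/3}T^{2/3}\bigr)$.
\end{corollary}

\section{Lower Bound}
We now prove the main theorem, which implies \cite[Theorem~3]{WSZ22}.

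\begin{theorem}\label{thm:lower}
Let $T\ge K\ge2$ and $d\ge2$. For every learner for the $K$-armed bandit, there are an oblivious loss sequence and non-oblivious delays such that
\[
\E[R_T]\ge\frac1{96}K^{1/3}T^{2/3}.
\]
\end{theorem}

The hypotheses exclude only degenerate cases: $d=1$ means no delay, and $K^{1/3}T^{2/3}$ exceeds $T$ when $T<K$.

The plan is as follows. We use blocks of $L$ rounds and give one arm an advantage of order $1/L$ per round. Its total advantage in a block is a small constant, so a delay of one round can conceal all of it. The learner then sees a single number per block. Playing the best arm for a whole block perturbs the next number by $\mathcal{O}(1/L)$, which contributes $\mathcal{O}(1/L^2)$ to the KL divergence. A typical arm receives $T/(KL)$ blocks' worth of plays, so the best arm stays hidden when $L^3$ is of order $T/K$. The regret is then of order $T/L$.

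\subsection{Information Theoretic Tools}
Write $\KL(\PP\|\QQ)=\E_{\PP}[\ln(d\PP/d\QQ)]$. We use two textbook facts \cite{CT06}.

\emph{Chain rule.} Let $\PP,\QQ$ be laws of $(\omega,Y_1,\dots,Y_J)$ that give $\omega$ the same marginal. If $\PP_j,\QQ_j$ are the conditional laws of $Y_j$ given $(\omega,Y_1,\dots,Y_{j-1})$, then $\KL(\PP\|\QQ)=\sum_j\E_{\PP}[\KL(\PP_j\|\QQ_j)]$.

\emph{Pinsker's inequality.} If $f$ takes values in $[0,1]$, then $|\E_{\PP}f-\E_{\QQ}f|\le\sqrt{\KL(\PP\|\QQ)/2}$.

\medskip
We need to compute only one divergence. Let $X$ be uniform on $[\frac12,1]$, and let
\[
h(x)=\min\{x-\tfrac12,\;1-x\}.
\]
Then $0\le h(X)\le\frac14$ and $\E[h(X)]=\frac18$.

\begin{lemma}\label{lem:tent}
For $0\le\theta<1$, let $\mu_\theta$ be the law of $X-\theta h(X)$. Then $\KL(\mu_0\|\mu_\theta)\le\theta^2$.
\end{lemma}

\begin{proof}
The map $x\mapsto x-\theta h(x)$ is a bijection of $[\frac12,1]$, with slope $1-\theta$ on the left half and $1+\theta$ on the right half. The images of the two halves have $\mu_0$-measure $\frac{1-\theta}2$ and $\frac{1+\theta}2$, and on them $d\mu_0/d\mu_\theta$ equals $1-\theta$ and $1+\theta$ respectively. Using $\ln(1+u)\le u$,
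\[
\KL(\mu_0\|\mu_\theta)=\frac{1-\theta}2\ln(1-\theta)+\frac{1+\theta}2\ln(1+\theta)\le\theta^2. \qedhere
\]
\end{proof}

\subsection{Construction of Loss Sequence}
Set $L=\lceil2(T/K)^{1/3}\rceil$, so that $2\le L\le3(T/K)^{1/3}$. Cut the rounds into consecutive blocks $B_1,\dots,B_J$ of length $L$; the last may be shorter. Before the game, draw $X_1,\dots,X_{J+1}$ independently and uniformly from $[\frac12,1]$. For $i\in\{0\}\cup[K]$, \emph{instance $i$} has the losses
\begin{equation}\label{eq:loss}
l_t(a)=X_j-\frac{h(X_{j+1})}{L}\,\I[a=i]\qquad(t\in B_j,\ a\in[K]).
\end{equation}
They are oblivious and lie in $[\frac14,1]$. In instance $0$ all arms are equal, and in instance $i\ge1$ arm $i$ is a best arm.

\subsection{Construction of Delay Adversary}
Fix an instance $i$. Let $N_j^i$ be the number of rounds $t\in B_j$ with $a_t=i$, and let $N_0^i=0$. For $0\le n\le r\le L$, define
\begin{equation}\label{eq:reserve}
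b_j(r,n)=\frac14-\frac nL\,h(X_{j+1})-\frac{L-r}{L}\cdot\frac{N_{j-1}^i}{L}\,h(X_j).
\end{equation}
Think of $\frac14$ as a reserve of unreported loss. The second term is the amount spent in the current block to conceal the advantage of arm $i$. The third is the part of the previous block's spending that has not yet been recovered.

Suppose $t$ is the $r$-th round of $B_j$, and arm $i$ is played $n$ times in the first $r$ rounds of $B_j$. The adversary splits the loss as
\[
l_t^{(1)}(A_t)=b_j(r,n),\qquad l_t^{(0)}(A_t)=l_t(a_t)-b_j(r,n),
\]
and sets any further components to zero. Once the samples are drawn, these are functions of $A_t$, as the model requires.

\begin{lemma}\label{lem:delay}
For every action sequence, both components are nonnegative. In every round of $B_j$ the learner observes
\begin{equation}\label{eq:obs}
Y_j=X_j-\frac{N_{j-1}^i}{L^2}\,h(X_j),
\end{equation}
except that in round $t=1$ it observes $Y_1-\frac14$.
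\end{lemma}

\begin{proof}
The two terms subtracted in \eqref{eq:reserve} are nonnegative and at most $\frac{r}{4L}$ and $\frac{L-r}{4L}$. Thus $0\le b_j(r,n)\le\frac14\le l_t(a_t)$.

For $t\ge2$, the amount arriving from round $t-1$ is $b_j(r-1,\,n-\I[a_t=i])$. This is the definition if $r\ge2$. If $r=1$, it holds because $b_{j-1}(L,N_{j-1}^i)=b_j(0,0)$. Hence
\begin{equation}\label{eq:step}
\begin{aligned}
l_t^o&=l_t(a_t)-b_j(r,n)+b_j(r-1,\,n-\I[a_t=i])\\
&=l_t(a_t)+\frac{h(X_{j+1})}{L}\,\I[a_t=i]-\frac{N_{j-1}^i}{L^2}\,h(X_j)=Y_j .
\end{aligned}
\end{equation}
For $t=1$ nothing arrives, so the term $b_1(0,0)=\frac14$ is missing.
\end{proof}

\subsection{Proof of \texorpdfstring{Theorem~\ref{thm:lower}}{Theorem 2}}\label{sec:proof}

\begin{proof}
Let $\omega$ be the learner's random seed, which is independent of the samples, and let $H_j=(\omega,Y_1,\dots,Y_j)$. By Lemma~\ref{lem:delay}, the actions in the first $j$ blocks are a function of $H_j$, and this function is the same in every instance. By \eqref{eq:obs} and induction, in each instance $H_j$ is a function of $(\omega,X_1,\dots,X_j)$. Consequently,
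\begin{equation}\label{eq:indep}
N_j^i\text{ is determined by }H_j,\quad\text{and}\quad X_{j+1}\text{ is independent of }H_j .
\end{equation}

Let $\PP^i$ be the law of $H_J$ in instance $i$, and let $\E^i$ denote expectation in that instance. Let $T_i=\sum_jN_j^i$ be the number of plays of arm $i$. Since $T_1+\dots+T_K=T$, we can fix an arm $i\in[K]$ with $\E^0[T_i]\le T/K$.

By \eqref{eq:obs} and \eqref{eq:indep}, the law of $Y_j$ given $H_{j-1}$ is $\mu_0$ in instance $0$. In instance $i$ it is $\mu_\theta$ with $\theta=N_{j-1}^i/L^2\le1/L<1$. The chain rule, Lemma~\ref{lem:tent} and $N_{j-1}^i\le L$ give
\begin{equation}\label{eq:kl}
\KL(\PP^0\|\PP^i)\le\sum_{j=1}^J\frac{\E^0[(N_{j-1}^i)^2]}{L^4}\le\frac{\E^0[T_i]}{L^3}\le\frac{T}{KL^3}\le\frac18 .
\end{equation}
Pinsker's inequality for $f=T_i/T$ now yields $\E^i[T_i]\le T/K+T/4\le3T/4$.

In instance $i$, each play of another arm in $B_j$ adds $h(X_{j+1})/L$ to the regret. By \eqref{eq:indep}, this amount is independent of $N_j^i$. Therefore
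\begin{equation}\label{eq:regret}
\E^i[R_T]=\sum_{j=1}^J\E^i\Bigl[\frac{h(X_{j+1})}{L}\bigl(|B_j|-N_j^i\bigr)\Bigr]=\frac{T-\E^i[T_i]}{8L}\ge\frac{T}{32L}.
\end{equation}
Since $L\le3(T/K)^{1/3}$, this is at least $K^{1/3}T^{2/3}/96$. The bound holds on average over $X_1,\dots,X_{J+1}$, so it holds for some fixed values of them. These values define the required losses and delays.
\end{proof}

Longer delays allow a larger reserve, and hence longer blocks. This gives the next theorem, whose proof is in Appendix~\ref{app:general}. It matches Corollary~\ref{cor:upper} with $m=0$.

\begin{theorem}\label{thm:general}
Let $K,d\ge2$ and $T\ge dK$. For every learner for the $K$-armed bandit, there are an oblivious loss sequence and non-oblivious delays such that $\E[R_T]\ge\frac1{140}(dK)^{1/3}T^{2/3}$.
\end{theorem}

\section{Conclusion}
The lower bound of Wan, Sun and Zhang follows from independent bounded noise, once the delay adversary postpones all evidence about the best arm to the next block. The resulting bound is tight up to a constant factor. For oblivious losses and non-oblivious delays, with $K,d\ge2$ and $T\ge dK$, the minimax regret is $\Theta((dK)^{1/3}T^{2/3})$.

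\appendix
\section*{Appendix}
\section{Proof of \texorpdfstring{Theorem~\ref{thm:general}}{Theorem 3}}\label{app:general}

\begin{proof}
Let $D=\lfloor d/2\rfloor\ge d/3$ and $L=\lceil2(T/(DK))^{1/3}\rceil$, so that $2\le L\le3(T/(DK))^{1/3}$. A block now consists of $L$ \emph{groups} of $D$ consecutive rounds, and the last block is cut off at round $T$. Keep the losses \eqref{eq:loss}. Define $b_j(r,n)$ and $Y_j$ by \eqref{eq:reserve} and \eqref{eq:obs} with $N_{j-1}^i$ replaced by $N_{j-1}^i/D$, which is again at most $L$.

For a round $t$ in the $r$-th group of $B_j$, let $n'$ be the number of plays of arm $i$ in the first $r-1$ groups of $B_j$, divided by $D$. Put $n=n'+\I[a_t=i]$. Since $0\le n\le r$, we still have $0\le b_j(r,n)\le\frac14\le l_t(a_t)$. The adversary reports $l_t(a_t)-b_j(r,n)$ at once, and spreads $b_j(r,n)$ equally over the $D$ rounds that follow the current group. This split depends only on $A_t$ and the samples, and no delay exceeds $2D-1\le d-1$.

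Outside the first group of the game, round $t$ receives the average of the amounts withheld in the preceding group. As \eqref{eq:reserve} is affine in $n$, this average is $b_j(r-1,n')$ if $r\ge2$, and it is $b_{j-1}(L,N_{j-1}^i/D)=b_j(0,0)$ if $r=1$. The calculation \eqref{eq:step} therefore gives $l_t^o=Y_j$. In the first group nothing arrives, and $l_t^o=Y_1-\frac14$.

The argument of Section~\ref{sec:proof} now applies with $\theta=N_{j-1}^i/(DL^2)\le1/L$. For an arm $i$ with $\E^0[T_i]\le T/K$, the bound \eqref{eq:kl} becomes
\[
\KL(\PP^0\|\PP^i)\le\sum_j\frac{\E^0[(N_{j-1}^i)^2]}{D^2L^4}\le\frac{\E^0[T_i]}{DL^3}\le\frac{T}{DKL^3}\le\frac18 .
\]
Thus $\E^i[T_i]\le3T/4$, and \eqref{eq:regret} is unchanged. We conclude that
\[
\E^i[R_T]\ge\frac{T}{32L}\ge\frac1{96}(DK)^{1/3}T^{2/3}\ge\frac1{140}(dK)^{1/3}T^{2/3},
\]
and the same bound holds for some fixed values of the samples.
\end{proof}

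\end{document}
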